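\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Redundancy Makes Adversarial Schedules Nearly as Fast as\\ Random Ones in Distributed Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast rates of coordinate descent are proved for randomly sampled blocks. In a model-parallel system, however, the order of the updates is set by the speed of the machines, and a bad order can make the method slower than gradient descent. Encoding the variables is known to give convergence under arbitrary straggler patterns, but only at the rate of gradient descent. We show that encoding can give the rate of \emph{randomized} coordinate descent on every sample path. After one data-independent Gaussian encoding, an adaptive adversary may choose which $k$ of the $m$ workers respond in each round, their order, and their staleness up to a given bound. For smooth convex losses and bounded staleness, the number of block updates matches the standard bound for independent sampling up to a factor $O(\log^2k)$. This improves the known guarantee for encoded coordinate descent by a factor as large as $k$. For quadratics the logarithm disappears, and an accelerated variant attains the square-root rate up to logarithms. It suffices that $k$ workers hold, in total, $1+\gamma$ times as many coordinates as the original problem, for any fixed $\gamma>0$, in blocks of at least polylogarithmic size. The threshold is sharp: at $\gamma=0$, no data-independent basis and no choice of fixed block step sizes improves on the order of the gradient descent rate.
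\end{abstract}

\section{Introduction}\label{sec:intro}
Coordinate descent is a standard way to train a model whose features are divided among many machines. Its advantage depends on the order of the updates. With independent sampling, it can need fewer updates than gradient descent by a factor as large as the number of blocks \citep{Nesterov12}. In a fixed cyclic order, it can need more by the same factor \citep{SunYe21}. A cluster offers little control over this order. Each worker owns its block, the next update comes from whichever worker answers next, and a straggler may never answer.

\citet{Karakus18} proposed to handle stragglers by encoding the variables. They substitute $w=S^\top v$ for the parameter $w\in\R^p$, where $S$ has $\beta p$ rows, and give each of $m$ workers a block of $b=\beta p/m$ coordinates of $v$. In each round the master uses the first $k=\eta m$ replies. They prove convergence to an exact minimizer for every straggler pattern. The $k$ updates of a round are computed at the same point and together approximate one gradient step. For an $L$-smooth, $\nu$-strongly convex objective, relative accuracy $\epsilon$ therefore costs
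\begin{equation}\label{eq:old}
O\Big(\frac{kL}{\nu}\log\frac1\epsilon\Big)
\end{equation}
block updates. The asynchronous methods with which they compare can keep the faster rate of coordinate descent, but only in expectation and under random sampling of the blocks. It is natural to ask whether a sample path guarantee must cost this factor of $k$.

We show that it need not. We keep the encoding and apply each update when it arrives, provided it is at most $\tau$ updates old. Suppose that the curvature of the objective is bounded by a matrix $H$, with $L=\|H\|$. For a Gaussian $S$ and any fixed $\beta\eta>1$, with high probability, \emph{every} schedule reaches relative accuracy $\epsilon$ within
\begin{equation}\label{eq:new}
O\Big(\frac{(\tau+1)L+b^{-1}\tr(H)\log^2k}{\nu}\,\log\frac1\epsilon\Big)
\end{equation}
block updates, provided $b$ is at least a constant multiple of $\log^3m$. For bounded $\tau$, this is within a factor $O(\log^2k)$ of the bound for serial randomized block coordinate descent with importance sampling and no stragglers. The only randomness is in the code, which is drawn once and may be shown to the adversary.

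Our contributions are the following. {\sf(i)} We introduce a restricted isometry property for slowly varying \emph{sequences} of vectors, and show that it implies \eqref{eq:new}, a sublinear rate for convex objectives, and an accelerated rate (Theorems~\ref{th:main} and~\ref{th:acc}). {\sf(ii)} We prove that Gaussian matrices have this property whenever $\beta\eta>1$, and we remove the logarithms for quadratic objectives (Theorems~\ref{th:gauss} and~\ref{th:quad}). {\sf(iii)} We prove that when $\beta\eta\le1$, no data-independent code and no fixed symmetric block step matrices improve on the order of \eqref{eq:old} in the worst case (Theorem~\ref{th:lower}). Redundancy is therefore useful even without stragglers: any fixed fraction of extra coordinates protects against bad orders, and a change of basis does not.

\paragraph{Related work.}
The closest work is that of \citet{Karakus18}, from which we take the lifted problem, the rounds of $k$ replies, and the adversarial model. Other coding methods recover gradients or block gradients exactly \citep{Tandon17,Li18,Data21}. Such codes can simulate a random order by spreading each block update over all workers, but every update then consumes a full round of replies. In our scheme an update consumes one reply.

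Rates for independently sampled coordinates are due to \citet{Leventhal10} and \citet{Nesterov12}. \citet{Gower15} study Gaussian search directions, drawn afresh at every step. General worst-case bounds for cyclic orders are no better than those of gradient descent \citep{Oswald94,Beck13}. \citet{SunYe21} proved that this reflects the method, by giving a quadratic on which every fixed order is slower than random sampling by a factor of order $p^2$. Our lower bound uses a randomly rotated version of their example. Random and specially chosen permutations are studied by \citet{OswaldZhou17} and \citet{LeeWright19}, and in a recent preprint \citep{RPCD26}. In all of these positive results the algorithm controls the order. Redundant generating systems also appear in multilevel Gauss--Seidel methods \citep{Griebel94}, where they are built for the operator at hand.

The asynchronous analyses of \citet{Liu15} and \citet{Peng16} assume random blocks that are independent of the delays. \citet{SunHannahYin17} explain why this assumption fails in practice. They prove convergence for essentially cyclic orders, with steps governed by the global Lipschitz constant. To our knowledge, no earlier result gives the randomized rate when an adversary chooses the order.

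Our proofs adapt several known tools: the comparison argument of \citet{Gordon85,Gordon88}, the dyadic decomposition of Rademacher and Menshov, and the small-ball and net argument for tall random matrices \citep{Litvak05}. The outer loop of the accelerated method is that of \citet{Guler92} and \citet{Lin15}.

\section{Encoded Coordinate Descent under Arbitrary Schedules}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[m]=\{1,\dots,m\}$. Logarithms are natural unless marked. The letters $c$ and $C$ denote positive absolute constants whose values may change between appearances. Throughout, $2\le k\le m$ and $0\le\tau\le k-1$. Table~\ref{tb:notation} collects the notation.

\begin{table}[ht]\small\centering
\begin{tabular}{|c|l|}
\hline
{\bf Notation} & {\bf Explanation}\\ \hline
$m,\ k,\ \eta=k/m$ & Workers, accepted updates per round, and their ratio\\
$p,\ b,\ \beta=mb/p$ & Dimension, coordinates per worker, and redundancy\\
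$S_i\in\R^{b\times p},\ S_J$ & Block of worker $i$, and the stack of the blocks in $J\subseteq[m]$\\
$\tau$ & Largest staleness of an accepted update\\
$H,\ L=\|H\|,\ T=\tr(H)/b$ & Curvature bound, its norm, and its normalized trace\\
$\|x\|_H,\ \|z\|_*$ & The norms $(x^\top Hx)^{1/2}$ and $(z^\top H^{-1}z)^{1/2}$\\
$q$ & $\lceil\log_2k\rceil$\\
$\Lambda_0,\ \Lambda$ & $(\tau+1)L+T$ and $(\tau+1)L+q^2T$\\ \hline
\end{tabular}
\caption{Main notation.}\label{tb:notation}
\end{table}

\subsection{Objectives}
For $H\succ0$, let $\F(H)$ be the class of convex differentiable functions $g:\R^p\to\R$ such that
\[
g(w')\le g(w)+\ip{\nabla g(w)}{w'-w}+\tfrac12\|w'-w\|_H^2\qquad\text{for all }w,w'.
\]
The main example is $g(w)=\phi(Xw)$, where $X\in\R^{n\times p}$ and $\phi$ is convex and $L_\phi$-smooth. Any positive definite $H\succeq L_\phi X^\top X$ then works. Every $g\in\F(H)$ is cocoercive,
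\begin{equation}\label{eq:coco}
\|\nabla g(w')-\nabla g(w)\|_*^2\le\ip{\nabla g(w')-\nabla g(w)}{w'-w},
\end{equation}
by \citet[Theorem 2.1.5]{Nesterov04} applied to $g(H^{-1/2}\,\cdot)$. In particular $\|\nabla g(w')-\nabla g(w)\|_*\le\|w'-w\|_H$.

We assume that $g$ attains its minimum $g^*$. We say that $g$ has \emph{$\nu$-quadratic growth} if $g(w)-g^*\ge\frac\nu2\dist(w,\argmin g)^2$ for all $w$. Both $\nu$-strong convexity and $\nu$-restricted strong convexity imply this.

\subsection{Rounds and schedules}
A \emph{schedule} for one round consists of distinct workers $i_0,\dots,i_{k-1}\in[m]$ and integer read times $r(j)$ with $\max(0,j-\tau)\le r(j)\le j$. Given a step size $\alpha$, the round maps $w=x_0$ to $w^+=x_k$ by
\begin{equation}\label{eq:round}
d_j=-\alpha S_{i_j}\nabla g(x_{r(j)}),\qquad x_{j+1}=x_j+S_{i_j}^\top d_j,\qquad j=0,\dots,k-1.
\end{equation}
This is block coordinate descent on $v\mapsto g(S^\top v)$, with $d_j$ added to the block $v_{i_j}$. Each round has its own schedule, which may depend on $S$, on $g$, and on the whole history. The synchronous scheme of \citet{Karakus18} is the case $r(j)\equiv0$.

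Algorithm~\ref{alg:round} implements a round for $g(w)=\phi(Xw)$. Worker $i$ stores $XS_i^\top$ and $v_i$. On receiving $a=Xw$, it computes $d=-\alpha(XS_i^\top)^\top\nabla\phi(a)$ and returns $XS_i^\top d$. Physical delays may be unbounded, because replies that are too old are dropped.

\begin{algorithm}[ht]\small
\begin{algorithmic}[1]
\STATE Given: $a=Xw$. Set $J=\emptyset$.
\WHILE{$|J|<k$}
\STATE send the current $a$ to available workers outside $J$, as many as desired
\STATE wait for a reply $XS_i^\top d$ from some worker $i\notin J$
\IF{the reply used a value of $a$ from this round, at most $\tau$ updates old}
\STATE set $a\leftarrow a+XS_i^\top d$ and $J\leftarrow J\cup\{i\}$; tell worker $i$ to add $d$ to $v_i$
\ENDIF
\ENDWHILE
\end{algorithmic}
\caption{One round at the master node.}\label{alg:round}
\end{algorithm}

\subsection{The randomized benchmark}
We measure cost by the number of accepted updates. Each takes one evaluation of $\nabla\phi$, $O(nb)$ further operations, and two messages of length $n$. Dropped replies are counted neither here nor in \eqref{eq:old}.

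For comparison, partition the uncoded coordinates into blocks of size at most $b$, with block Lipschitz constants $L_i=\|H_{ii}\|$. Serial coordinate descent that samples block $i$ with probability proportional to $L_i$ needs $O(\nu^{-1}\sum_iL_i\log(1/\epsilon))$ updates in the strongly convex case \citep{Nesterov12}. Since $H$ is positive definite, $L\le\sum_iL_i$ and $\tr H\le b\sum_iL_i$. Every such partition therefore satisfies
\begin{equation}\label{eq:bench}
L+T\le2\sum_iL_i .
\end{equation}
Our target is thus $(L+T)/\nu$ updates for each constant-factor reduction of the error.

\section{Main Theoretical Results: Convergence under Every Schedule}\label{sec:conv}
The results of this section are deterministic. They hold for any encoding matrix that satisfies the condition below.

\subsection{A pathwise spectral condition}
The block restricted isometry property of \citet{Karakus18} ensures that no vector is nearly invisible to $k$ workers at once. In \eqref{eq:round}, each worker sees a different gradient. These gradients might move so that each lies near the kernel of the block that reads it. An arbitrary sequence of vectors can always do this when $b<p$. We ask that a slowly varying sequence cannot. For $z=(z_0,\dots,z_{k-1})\in(\R^p)^k$, define the seminorm
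\[
V(z)=\max_{1\le\ell<k}\ \frac1{\sqrt\ell}\sum_{j=0}^{k-1-\ell}\|z_{j+\ell}-z_j\|_* .
\]

\begin{definition}\label{def:prip}
Let $0<\sigma\le1$. The matrix $S$ has the $(k,\sigma,H)$-path restricted isometry property, or $(k,\sigma,H)$-PRIP, if the following hold.
\begin{enumerate}
\item For every $J\subseteq[m]$ with $1\le|J|\le k$ and every $y\in\R^p$,
\begin{equation}\label{eq:P1}
\|S_J\|\le3\sqrt k,\qquad \|S_Jy\|\le3\big(\sqrt{|J|}\,\|y\|+\sqrt T\,\|y\|_*\big).
\end{equation}
\item For all distinct $i_0,\dots,i_{k-1}\in[m]$ and every $z\in(\R^p)^k$,
\begin{equation}\label{eq:P2}
\sigma\sum_{j=0}^{k-1}\|z_j\|\le2\sum_{j=0}^{k-1}\|S_{i_j}z_j\|+192\,q\sqrt T\,V(z).
\end{equation}
\end{enumerate}
\end{definition}

For a constant sequence, \eqref{eq:P2} bounds the smallest singular value of $S_J$ from below when $|J|=k$. In particular it forces $kb\ge p$. The additional content is that variation along the sequence is charged only through the trace of $H$. The block restricted isometry property cannot replace this condition: an orthogonal matrix with $k=m$ satisfies it exactly, and is still subject to the lower bound of Theorem~\ref{th:lower}.

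\subsection{Convergence of encoded block coordinate descent}
\begin{theorem}\label{th:main}
There is an absolute constant $C_0\ge1$ such that the following holds with $K=C_0\sigma^{-2}$. Let $S$ have the $(k,\sigma,H)$-PRIP and let $g\in\F(H)$. Let $w_t$ be the iterate after $t$ rounds \eqref{eq:round}, with $\alpha=1/(200\Lambda)$ and arbitrary schedules. Then $\pi_t=g(w_t)-g^*$ is nonincreasing, and:
\begin{enumerate}
\item If $\dist(w,\argmin g)\le R$ whenever $g(w)\le g(w_0)$, then for $t\ge1$,
\[
\pi_t\le\frac1t\Big(2K\pi_0+\frac{4K^2\Lambda R^2}{k}\Big).
\]
\item If $g$ has $\nu$-quadratic growth, then
\[
\pi_t\le\Big(1-\frac1\xi\Big)^t\pi_0,\qquad \xi=2K+\frac{2K^2\Lambda}{k\nu}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. It shows that a round with little descent takes small steps, and that by cocoercivity its gradients then vary slowly. Each worker has seen only a small projection of its gradient, so \eqref{eq:P2} forces the gradients themselves to be small. Unlike the usual analysis of cyclic methods, the argument never requires the gradients to stay close to the one at the start of the round. This is what permits steps much longer than those of gradient descent.

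Part 2 gives $O(\sigma^{-4}(k+\Lambda/\nu)\log(1/\epsilon))$ updates. The dependence on staleness is additive, so values of $\tau$ up to $q^2T/L$ cost at most a factor of two. If $\tau$ is bounded and the effective rank $\tr(H)/L$ is at most $b/q^2$, then $\Lambda=O(L)$. On ill-conditioned problems of this kind, the saving over \eqref{eq:old} is a factor of order $k$. The saving is in computation and communication. It does not reduce the parallel depth below that of the synchronous scheme, which keeps at least $k$ workers busy at once.

\subsection{Convergence of the accelerated method}
Theorem~\ref{th:main} is uniform over a class of objectives, so it applies to subproblems that depend on $S$ and on earlier schedules. We use this to accelerate. Let
\[
\rho=\Lambda_0/k,\qquad\theta=\sqrt{\nu/(\nu+\rho)},\qquad w_{-1}=w_0 .
\]
At outer iteration $t$, set
\[
y_t=w_t+\frac{1-\theta}{1+\theta}(w_t-w_{t-1}),\qquad F_t(w)=g(w)+\frac\rho2\|w-y_t\|^2 .
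\]
Obtain $w_{t+1}$ by running $\lceil24K^2q^2\log(14L/\nu)\rceil$ rounds on $F_t$ from $y_t$, with the step size that Theorem~\ref{th:main} prescribes for $H+\rho I$. The master now tracks both $w$ and $Xw$, and worker $i$ also stores $S_i$. Extrapolation needs no help from the workers.

\begin{theorem}\label{th:acc}
Let $g\in\F(H)$ be $\nu$-strongly convex and let $S$ have the $(k,\sigma,H+\rho I)$-PRIP. For arbitrary schedules,
\[
g(w_t)-g^*\le2(1-\theta/4)^{2t}\big(g(w_0)-g^*\big).
\]
Hence the number of updates needed for relative accuracy $\epsilon\le1/2$ is
\[
O\bigg(\sigma^{-4}q^2\log\frac{14L}{\nu}\,\Big(k+\sqrt{\frac{k\Lambda_0}{\nu}}\Big)\log\frac1\epsilon\bigg).
\]
\end{theorem}

The proof is also in Appendix~\ref{ap:main}. For bounded $\tau$ and fixed $\beta\eta$ and $\sigma$, \eqref{eq:bench} shows that this is $O(\sqrt{(p/b)\sum_iL_i/\nu})$ up to logarithms. It matches the accelerated randomized bound $\sum_i\sqrt{L_i/\nu}$ \citep{Nesterov12,AllenZhu16} when the $L_i$ are comparable.

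\section{Code Design}\label{sec:code}
\subsection{The path condition for random matrices}
We call $S$ a \emph{Gaussian code} if its entries are independent $N(0,1/b)$ variables. When $\beta\eta=kb/p>1$, we set
\[
\sigma=1-\frac1{\sqrt{\beta\eta}} .
\]

\begin{theorem}\label{th:gauss}
Fix $H\succ0$. If $\beta\eta>1$ and $b\ge144^2\sigma^{-2}q^2\log m$, then a Gaussian code has the $(k,\sigma,H)$-PRIP with probability at least $1-4e^{-\sigma^2b/32}$.
\end{theorem}

The proof is in Appendix~\ref{ap:gauss}. It compares the Gaussian width of the slowly varying sequences, taken over all orders of all subsets of workers, with that of the constant sequences. The constant sequences account for the threshold $kb=p$. The remaining width fits into the margin $\sigma$. Combining Theorems~\ref{th:main} and~\ref{th:gauss} gives our main conclusion.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{th:gauss}, the following holds with the probability stated there. For every $\nu$-strongly convex $g\in\F(H)$, every starting point, every sequence of schedules, and every $\epsilon\le1/2$, the method of Theorem~\ref{th:main} reaches relative accuracy $\epsilon$ within
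\[
C\,\frac{\beta\eta}{\sigma^4}\cdot\frac{(\tau+1)L+q^2T}{\nu}\,\log\frac1\epsilon
\]
updates.
\end{corollary}

Indeed, strong convexity gives $H\succeq\nu I$, so the additive term $k=\beta\eta p/b$ is at most $\beta\eta T/\nu$. The matrix $H$ must be fixed before $S$ is drawn, but the loss and the labels need not be. For $g(w)=\phi(Xw)$, one encoding of $X$ serves all convex $L_\phi$-smooth losses.

\subsection{Quadratic objectives}
For quadratics, a different argument removes the logarithms and allows smaller blocks.

\begin{theorem}\label{th:quad}
There are absolute constants $c_0,C_1>0$ such that the following holds. Let $g$ be a quadratic with fixed Hessian $H\succeq\nu I$, where $\nu>0$. Let $S$ be a Gaussian code with $\beta\eta>1$ and $b\ge4\log m$, and let $\alpha=c_0/\Lambda_0$. With probability at least $1-5e^{-b/4}$, every round \eqref{eq:round}, from every $w$ and under every schedule, satisfies
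\[
g(w^+)-g^*\le\Big(1-\frac{e^{-C_1/\sigma}}{1+\Lambda_0/(k\nu)}\Big)\big(g(w)-g^*\big).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:quad}. For fixed $\beta\eta>1$ and bounded $\tau$, the worst schedule thus meets the randomized benchmark up to a constant factor.

\subsection{Necessity of redundancy}
The block restricted isometry property permits $\beta\eta=1$. We now show that the strict inequality in our results is necessary. We allow an arbitrary $S$, and updates of the form
\begin{equation}\label{eq:general}
w\leftarrow w-S_i^\top M_iS_i\nabla g(w),
\end{equation}
where the $M_i$ are fixed symmetric matrices that may depend on both $S$ and $g$. On quadratics, this covers block gradient steps of any size, exact block minimization, and over-relaxation.

\begin{theorem}\label{th:lower}
There is an absolute constant $C_2$ such that the following holds. Let $k\ge3$, $\beta\eta\le1$ and $0<\nu<1/C_2$, and fix any $S$. Draw $u\sim N(0,I_p)$, and let
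\[
g(w)=\tfrac12w^\top Hw,\qquad H=\nu I+uu^\top/\|u\|^2 .
\]
Let the rounds alternate between the orders $1,\dots,k$ and $k,\dots,1$, with no staleness. With probability at least $0.9$ over $u$, for every choice of the matrices $M_i$ in \eqref{eq:general} there is a $w_0\ne0$ with
\[
g(w_t)\ge(1-C_2\nu)^{2t}g(w_0)\qquad\text{for all }t.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. It identifies a skew-symmetric form that limits the progress of a round and does not depend on the $M_i$. By averaging, any random code chosen independently of the data also fails, with probability at least $0.9$, on some fixed instance of this form.

Consider these instances with $\nu\le\min(1/k,1/(2C_2))$. If $\beta\eta\le1$, they require $\Omega(k\nu^{-1}\log(1/\epsilon))$ updates. If $\beta\eta>1$, then $L\le2$ and $T=(1+\nu p)/b\le2$. For any fixed $\beta\eta>1$, Theorem~\ref{th:quad} then gives $O(\nu^{-1}\log(1/\epsilon))$ updates under every order.

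\subsection{Cost of encoding}
For dense data, storage grows by the factor $\beta$, which can be any constant above $1/\eta$. Forming $XS_i^\top$ costs worker $i$ about as much as $p$ of its updates. This cost is paid once and is not included in our counts. The Gaussian code does not preserve sparsity, and we do not know whether sparse codes or fast transforms have the PRIP. We also leave open the best powers of the logarithms in Theorems~\ref{th:main}--\ref{th:gauss}. The constants have not been optimized and are too large to guide practice. Finally, Theorem~\ref{th:lower} concerns the updates \eqref{eq:general}; it is not a lower bound for all algorithms.

\appendix

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:acc}}\label{ap:main}
Consider one round \eqref{eq:round} under the assumptions of Theorem~\ref{th:main}. Put
\[
z_j=\nabla g(x_j),\qquad e_j=S_{i_j}(z_j-z_{r(j)}),\qquad\Delta=g(x_0)-g(x_k).
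\]
Let $d$ and $e$ be the stacks of the $d_j$ and the $e_j$, and let $d_I$ be the stack of the $d_j$ with $j\in I$. Then
\begin{equation}\label{eq:seen}
S_{i_j}z_j=-d_j/\alpha+e_j .
\end{equation}
Since $\|y\|\le\sqrt L\|y\|_*$, condition \eqref{eq:P1} gives
\begin{equation}\label{eq:lambda}
\|S_JH^{1/2}\|\le\lambda_{|J|},\qquad\lambda_\ell:=3(\sqrt{\ell L}+\sqrt T).
\end{equation}

\subsection{Lemmas}
\begin{lemma}\label{lem:delay}
We have $\|e\|\le90\Lambda\|d\|$.
\end{lemma}
\begin{proof}
If $\tau=0$, then $e=0$. Otherwise, split each integer interval $[r(j),j)$ into maximal dyadic intervals. There are at most two of each length $2^s\le\tau$. For a dyadic interval $I=[a,a+2^s)$ that occurs, put $y_I=z_{a+2^s}-z_a$. By \eqref{eq:coco} and \eqref{eq:lambda},
\[
\|y_I\|_*\le\|x_{a+2^s}-x_a\|_H\le\lambda_{2^s}\|d_I\| .
\]
Let $U_I$ be the set of indices $j$ whose decomposition uses $I$. Then $U_I\subseteq(a,a+\tau]$, so $|U_I|\le\tau$. Write $e=\sum_se^{(s)}$, where $e^{(s)}$ collects the intervals of length $2^s$. The workers of a round are distinct, so
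\[
\|e^{(s)}\|^2\le2\sum_{|I|=2^s}\sum_{j\in U_I}\|S_{i_j}y_I\|^2
\le2\lambda_\tau^2\sum_{|I|=2^s}\|y_I\|_*^2\le2\lambda_\tau^2\lambda_{2^s}^2\|d\|^2 .
\]
There are at most $q$ lengths, and $\sum_s2^{s/2}\le(2+\sqrt2)\sqrt\tau$. Summing over $s$ gives
\[
\|e\|\le9\sqrt2\,(2+\sqrt2)\big(\sqrt{\tau L}+q\sqrt T\big)^2\|d\|\le90\Lambda\|d\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
We have $\Delta\ge100\Lambda\|d\|^2$, and $g(x_k)\le g(x_j)+\Delta$ for all $j$.
\end{lemma}
\begin{proof}
By smoothness, \eqref{eq:seen}, and $\lambda_1^2/2\le9\Lambda$,
\[
g(x_{j+1})-g(x_j)\le-191\Lambda\|d_j\|^2+\ip{e_j}{d_j}.
\]
Lemma~\ref{lem:delay} gives $\sum_j|\ip{e_j}{d_j}|\le90\Lambda\|d\|^2$. Summing over all steps proves the first claim. Summing from step $j$ onward gives $g(x_k)-g(x_j)\le90\Lambda\|d\|^2\le\Delta$.
\end{proof}

\begin{lemma}\label{lem:variation}
Let $Z=\sum_{j=0}^{k-1}\|z_j\|$ and $D=\sqrt k\|d\|$. Then $V(z)\le\sqrt{6ZD}+3\sqrt TD$.
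\end{lemma}
\begin{proof}
Fix a lag $\ell$. For $0\le j<k-\ell$, put $y_j=z_{j+\ell}-z_j$ and $\delta_j=\|d_{[j,j+\ell)}\|$. By \eqref{eq:coco}, the Cauchy--Schwarz inequality and \eqref{eq:P1},
\[
\|y_j\|_*^2\le\sum_{l=j}^{j+\ell-1}\ip{S_{i_l}y_j}{d_l}\le3\big(\sqrt\ell\,\|y_j\|+\sqrt T\,\|y_j\|_*\big)\delta_j .
\]
Solving this quadratic inequality gives
\[
\|y_j\|_*\le\big(3\sqrt\ell\,\|y_j\|\,\delta_j\big)^{1/2}+3\sqrt T\,\delta_j .
\]
Now $\sum_j\|y_j\|\le2Z$. Also $\sum_j\delta_j^2\le\ell\|d\|^2$, so $\sum_j\delta_j\le\sqrt\ell D$. Another application of Cauchy--Schwarz yields $\sum_j\|y_j\|_*\le\sqrt\ell\,(\sqrt{6ZD}+3\sqrt TD)$.
\end{proof}

\begin{lemma}\label{lem:key}
For a suitable absolute constant $C_0$, with $K=C_0\sigma^{-2}$, every $u\in\R^p$ satisfies
\[
g(x_0)-g(u)\le K\Big(\Delta+\|u-x_0\|\sqrt{\Lambda\Delta/k}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:seen} and Lemma~\ref{lem:delay}, $\sum_j\|S_{i_j}z_j\|\le290\Lambda D$. Insert this bound and Lemma~\ref{lem:variation} into \eqref{eq:P2}, and use $q^2T\le\Lambda$:
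\[
\sigma Z\le1156\Lambda D+192\sqrt{6\Lambda DZ}\le1156\Lambda D+\frac{\sigma Z}2+\frac{3\cdot192^2}{\sigma}\Lambda D .
\]
Thus $Z\le C\sigma^{-2}\Lambda D$. Some index $j$ therefore has $\|z_j\|\le C\sigma^{-2}\Lambda\|d\|/\sqrt k$. By \eqref{eq:P1}, $\|x_j-x_0\|\le3\sqrt k\|d\|$. Lemma~\ref{lem:descent} and convexity at $x_j$ give
\[
g(x_0)-g(u)\le2\Delta+g(x_j)-g(u)\le2\Delta+\|z_j\|\big(\|u-x_0\|+3\sqrt k\|d\|\big).
\]
The claim follows from $\Lambda\|d\|^2\le\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Let $\Delta_t=\pi_t-\pi_{t+1}$, which is nonnegative by Lemma~\ref{lem:descent}. Apply Lemma~\ref{lem:key} with $u$ the minimizer nearest to $w_t$.

In part 1 we obtain $\pi_t\le K\Delta_t+KR\sqrt{\Lambda\Delta_t/k}$. One of the two terms is at least $\pi_t/2$. Since $\pi_t\le\pi_0$, in either case $\pi_t^2\le B\Delta_t$, where $B=2K\pi_0+4K^2\Lambda R^2/k$. As long as $\pi_{t+1}>0$, this implies $1/\pi_{t+1}\ge1/\pi_t+1/B$. Hence $\pi_t\le B/t$.

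In part 2 we have $\|u-w_t\|^2\le2\pi_t/\nu$, and so
\[
\pi_t\le K\Delta_t+K\sqrt{\frac{2\pi_t\Lambda\Delta_t}{k\nu}}\le K\Delta_t+\frac{\pi_t}2+\frac{K^2\Lambda\Delta_t}{k\nu}.
\]
This says that $\Delta_t\ge\pi_t/\xi$.\qed

\subsection{Proof of Theorem~\ref{th:acc}}
\emph{Inner accuracy.} Since $p\le kb$ and $\tau+1\le k$, we have $\rho\le2L$. The value of $\Lambda$ for $H+\rho I$ is
\[
(\tau+1)(L+\rho)+q^2(T+\rho p/b)\le3q^2\Lambda_0 .
\]
The function $F_t$ lies in $\F(H+\rho I)$ and is $\rho$-strongly convex. By Theorem~\ref{th:main}, each round multiplies its optimality gap by at most $1-1/(8K^2q^2)$. The inner loop therefore multiplies the gap by at most $(\nu/(14L))^3$. Let $\hat w$ minimize $F_t$. As $F_t$ is also $\nu$-strongly convex and $3L$-smooth,
\begin{equation}\label{eq:inner}
\|w_{t+1}-\hat w\|\le\frac{\nu}{14L}\|y_t-\hat w\| .
\end{equation}

\emph{The exact step.} Let $w^*$ minimize $g$. Define
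\[
s_t=w_{t-1}+\frac{w_t-w_{t-1}}\theta,\qquad
\Psi(w,s)=g(w)-g^*+\frac\nu2\|s-w^*\|^2,\qquad\Psi_t=\Psi(w_t,s_t).
\]
Then $y_t=(w_t+\theta s_t)/(1+\theta)$. Put $G=\nabla g(\hat w)=\rho(y_t-\hat w)$ and $\bar s=(1-\theta)s_t+\theta\hat w$. Using $\rho/\nu=(1-\theta^2)/\theta^2$, we find
\[
\hat s:=w_t+\frac{\hat w-w_t}\theta=\bar s-\frac\theta\nu G .
\]
Convexity of the squared norm, strong convexity of $g$, and convexity of $g$ give, in turn,
\begin{align*}
\tfrac\nu2\|\hat s-w^*\|^2&\le(1-\theta)\tfrac\nu2\|s_t-w^*\|^2+\theta\tfrac\nu2\|\hat w-w^*\|^2-\theta\ip G{\bar s-w^*}+\tfrac{\theta^2}{2\nu}\|G\|^2,\\
\theta(g(\hat w)-g^*)&\le\theta\ip G{\hat w-w^*}-\theta\tfrac\nu2\|\hat w-w^*\|^2,\\
(1-\theta)(g(\hat w)-g(w_t))&\le(1-\theta)\ip G{\hat w-w_t}.
\end{align*}
The inner products sum to $(1-\theta^2)\ip G{\hat w-y_t}=-\theta^2\|G\|^2/\nu$. Adding the three inequalities gives $\Psi(\hat w,\hat s)\le(1-\theta)\Psi_t$.

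\emph{The inexact step.} The function $\sqrt{g-g^*}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla g\|^2\le2L(g-g^*)$. Also $s_{t+1}-\hat s=(w_{t+1}-\hat w)/\theta$, and $L/2+\nu/(2\theta^2)\le2L$. Therefore
\[
\sqrt{\Psi_{t+1}}\le\sqrt{(1-\theta)\Psi_t}+\sqrt{2L}\,\|w_{t+1}-\hat w\| .
\]
Since $\ip G{\hat w-w^*}\ge0$, we have $\|y_t-\hat w\|\le\|y_t-w^*\|$. Both $w_t$ and $s_t$ lie within $\sqrt{2\Psi_t/\nu}$ of $w^*$, and hence so does $y_t$. By \eqref{eq:inner} and $\theta\ge\sqrt{\nu/(3L)}$,
\[
\sqrt{\Psi_{t+1}}\le\Big(1-\frac\theta2+\frac17\sqrt{\frac\nu L}\Big)\sqrt{\Psi_t}\le\Big(1-\frac\theta4\Big)\sqrt{\Psi_t}.
\]
Finally, $\Psi_0\le2(g(w_0)-g^*)$. The count of updates follows from $k/\theta\le k+\sqrt{k\Lambda_0/\nu}$.\qed

\section{Proof of Theorem~\ref{th:gauss}}\label{ap:gauss}
Write $G_i=\sqrt bS_i$ and $G_J=\sqrt bS_J$. We use three standard facts; see \citet{Gordon85} and \citet{Vershynin18}.

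\emph{Concentration.} A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-t^2/(2\lambda^2)}$. The expected maximum of $N$ such centered functions is at most $\lambda\sqrt{2\log N}$.

\emph{Chevet's inequality.} If $G$ is an $N\times p$ standard Gaussian matrix, $\gamma\sim N(0,I_p)$, and $B\subset\R^p$ is compact, then $\E\max_{y\in B}\|Gy\|\le\sqrt N\max_{y\in B}\|y\|+\E\max_{y\in B}\ip\gamma y$.

\emph{Gordon's inequality.} Let $A_{z,u}$ and $B_{z,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E A_{z,u}A_{z',u'}\ge\E B_{z,u}B_{z',u'}$ always, with equality when $z=z'$. Then $\E\min_z\max_uA_{z,u}\ge\E\min_z\max_uB_{z,u}$.

\subsection{Lemmas}
\begin{lemma}\label{lem:upper}
If $kb\ge p$ and $b\ge4\log m$, then \eqref{eq:P1} holds for all $J$ and $y$ with probability at least $1-3e^{-b/4}$.
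\end{lemma}
\begin{proof}
Fix $J$, and let $B=\{y:\sqrt{|J|b}\,\|y\|+\sqrt{\tr H}\,\|y\|_*\le1\}$. Since $\ip\gamma y\le\|H^{1/2}\gamma\|\,\|y\|_*$, Chevet's inequality gives $\E\max_B\|G_Jy\|\le2$. This maximum is $(|J|b)^{-1/2}$-Lipschitz in $G_J$, so it exceeds $3$ with probability at most $e^{-|J|b/2}$. The sum over $J$ is at most $\sum_{\ell\ge1}m^\ell e^{-\ell b/2}\le2e^{-b/4}$.

It suffices to prove the bound on $\|S_J\|$ for $|J|=k$. Here $\E\|G_J\|\le\sqrt{kb}+\sqrt p\le2\sqrt{kb}$. The probability that some $\|G_J\|$ exceeds $3\sqrt{kb}$ is at most $m^ke^{-kb/2}\le e^{-b/4}$.
\end{proof}

In the next two lemmas, $\gamma_1,\dots,\gamma_m$ are independent $N(0,I_p)$ vectors, and $\gamma_J=\sum_{i\in J}\gamma_i$.

\begin{lemma}\label{lem:sums}
There is a random variable $Y\ge0$ with $\E Y\le3$ such that, for all $J\subseteq[m]$ and $y\in\R^p$,
\[
\ip{\gamma_J}y\le Y\Big(\sqrt{|J|\tr H}\,\|y\|_*+2|J|\sqrt{\log m}\,\|y\|\Big).
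\]
\end{lemma}
\begin{proof}
Let $Y_J$ be the least constant that works for a fixed nonempty $J$, and let $Y=\max_JY_J$. As a function of the standard Gaussian vector $\gamma_J/\sqrt{|J|}$, the variable $Y_J$ has mean at most $1$ and Lipschitz constant at most $(4|J|\log m)^{-1/2}$. For $t\ge1$,
\[
\Prob(Y>1+t)\le\sum_{\ell\ge1}m^{\ell-2t^2\ell}\le2^{1-t^2}.
\]
Thus $\E Y\le2+\int_1^\infty2^{1-t^2}dt\le3$.
\end{proof}

For $\delta>0$, let $\mathcal Z_\delta$ be the set of tuples $(z^1,\dots,z^m)\in(\R^p)^m$ with $\sum_i\|z^i\|=1$ and the following property: there are distinct $i_0,\dots,i_{k-1}$ such that $z^i=0$ for all other $i$, and $V(z^{i_0},\dots,z^{i_{k-1}})\le\delta$. This set is nonempty, compact and symmetric.

\begin{lemma}\label{lem:width}
The width $\omega=\E\max_{z\in\mathcal Z_\delta}\sum_i\ip{\gamma_i}{z^i}$ satisfies
\[
\omega\le\sqrt{p/k}+\sqrt{2\log m}+12q\sqrt{\log m}+24q\delta\sqrt{\tr H}.
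\]
\end{lemma}
\begin{proof}
Take an element of $\mathcal Z_\delta$ with its ordering, and write $z_j=z^{i_j}$. For $s=0,\dots,q$, let $n_s=k2^{-s}$. The \emph{cells of level $s$} are the nonempty sets of the form $\{j\in\mathbb Z:an_s\le j<(a+1)n_s\}$, with integer $0\le a<2^s$. These partitions of $\{0,\dots,k-1\}$ are nested. Level $0$ has one cell $I_0$, and the cells of level $q$ are singletons. A cell of level $s$ has at least $\max(1,\lfloor n_s\rfloor)\ge n_s/2$ elements.

For a cell $I$, let $I'$ be its parent, $\bar z_I$ the mean of the $z_j$ over $I$, and $J(I)=\{i_j:j\in I\}$. Telescoping gives
\begin{equation}\label{eq:telescope}
\sum_j\ip{\gamma_{i_j}}{z_j}=\ip{\gamma_{J(I_0)}}{\bar z_{I_0}}+\sum_{s=1}^q\ \sum_{I\text{ of level }s}\ip{\gamma_{J(I)}}{\bar z_I-\bar z_{I'}}.
\end{equation}
Since $\|\bar z_{I_0}\|\le1/k$, the first term is at most $k^{-1}\max_{|J|=k}\|\gamma_J\|$. The expectation of this bound is at most $\sqrt{p/k}+\sqrt{2\log m}$.

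Fix a level $s\ge1$. The triangle inequality gives $\sum_I|I|\,\|\bar z_I-\bar z_{I'}\|\le2$. Two indices with the same parent differ by less than $2n_s$, and $|I'|\ge n_s$. Hence
\[
\sum_I\sqrt{|I|}\,\|\bar z_I-\bar z_{I'}\|_*
\le\sum_I\frac1{\sqrt{|I|}\,|I'|}\sum_{j\in I,\ l\in I'}\|z_j-z_l\|_*
\le\frac{\sqrt2}{n_s^{3/2}}\cdot2\sum_{1\le\ell<2n_s}\sqrt\ell\,\delta\le8\delta .
\]
By Lemma~\ref{lem:sums}, each level contributes at most $Y(8\delta\sqrt{\tr H}+4\sqrt{\log m})$ to \eqref{eq:telescope}. These bounds depend neither on $z$ nor on its ordering. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}
Lemma~\ref{lem:upper} gives \eqref{eq:P1}. For \eqref{eq:P2}, set
\[
\delta=\frac{\sigma}{192q\sqrt T},\qquad\Gamma=\min_{z\in\mathcal Z_\delta}\sum_i\|G_iz^i\| .
\]
Take further independent variables $a_i\sim N(0,1)$ and $\zeta_i\sim N(0,I_b)$. For $z\in\mathcal Z_\delta$ and unit vectors $u_1,\dots,u_m\in\R^b$, define
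\[
A_{z,u}=\sum_i\big(\ip{u_i}{G_iz^i}+a_i\|z^i\|\big),\qquad
B_{z,u}=\sum_i\big(\ip{\gamma_i}{z^i}+\|z^i\|\ip{\zeta_i}{u_i}\big).
\]
Their covariances satisfy
\[
\E A_{z,u}A_{y,v}-\E B_{z,u}B_{y,v}=\sum_i\big(1-\ip{u_i}{v_i}\big)\big(\|z^i\|\|y^i\|-\ip{z^i}{y^i}\big)\ge0,
\]
with equality when $z=y$. Since $\sum_i\|z^i\|=1$, Gordon's inequality gives
\[
\E\Gamma+\E\max_ia_i\ge\E\min_z\max_uA_{z,u}\ge\E\min_z\max_uB_{z,u}\ge\E\min_i\|\zeta_i\|-\omega .
\]
We have $\E\max_ia_i\le\sqrt{2\log m}$ and $\E\min_i\|\zeta_i\|\ge\sqrt b-1-\sqrt{2\log m}$. Also $\sqrt b-\sqrt{p/k}=\sigma\sqrt b$. By Lemma~\ref{lem:width} and the assumption on $b$,
\[
\E\Gamma\ge\sigma\sqrt b-18q\sqrt{\log m}-24q\delta\sqrt{bT}\ge\tfrac34\sigma\sqrt b .
\]
The variable $\Gamma$ is $1$-Lipschitz in the entries of the $G_i$, because $\sum_i\|z^i\|^2\le1$. Therefore $\Gamma\ge\sigma\sqrt b/2$, except with probability $e^{-\sigma^2b/32}$.

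On this event, take any distinct workers and any sequence $z$. By homogeneity, assume that $\sum_j\|z_j\|=1$. If $V(z)\le\delta$, the first term on the right of \eqref{eq:P2} is at least $\sigma$. If $V(z)>\delta$, the second term is. The total failure probability is at most $e^{-\sigma^2b/32}+3e^{-b/4}\le4e^{-\sigma^2b/32}$.\qed

\section{Proof of Theorem~\ref{th:quad}}\label{ap:quad}
After a translation, $g(w)=\frac12w^\top Hw$. We keep the notation $z_j,d,e,\Delta$ of Appendix~\ref{ap:main}. Now
\[
e_j=\sum_{r(j)\le l<j}S_{i_j}HS_{i_l}^\top d_l .
\]
We use the Hanson--Wright inequality \citep{Rudelson13}: for a standard Gaussian vector $\gamma$ and a square matrix $B$,
\[
\Prob\big(|\gamma^\top B\gamma-\tr B|>t\big)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).
\]

\subsection{A lemma on stale reads}
\begin{lemma}\label{lem:qdelay}
There is an absolute constant $C_3$ such that, with probability at least $1-e^{-b}$, every schedule and every $d$ satisfy $\|e\|\le C_3\Lambda_0\|d\|$.
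\end{lemma}
\begin{proof}
Assume $\tau\ge1$. A \emph{configuration} is a list of at most $2\tau$ distinct workers, together with, for each position $j$, a possibly empty interval of positions ending at $j-1$. There are at most $m^{6\tau}$ configurations. For one of them, let $\Omega$ be the set of pairs $(j,l)$ with $l$ in the interval of $j$. Let $M$ have the block $S_{i_j}HS_{i_l}^\top$ at each $(j,l)\in\Omega$, and zero blocks elsewhere.

For fixed unit vectors $x$ and $y$, the number $y^\top Mx$ is a quadratic form in the entries of $\sqrt bS$. Its matrix is $b^{-1}B\otimes H$, where $B$ has the block $y_jx_l^\top$ at $(j,l)\in\Omega$ and zero blocks elsewhere. We have $\tr B=0$, $\|B\|\le\|B\|_F\le1$ and $\|H\|_F^2\le bLT$. For $\kappa\ge1$, the Hanson--Wright inequality gives
\[
\Prob\big(|y^\top Mx|>\kappa(\tau L+T)\big)\le2e^{-c\kappa\tau b}.
\]
Take a union bound over the configurations and over at most $9^{4\tau b}$ pairs $(x,y)$ from $1/4$-nets. For a large absolute $\kappa$, with probability at least $1-e^{-b}$, all these matrices satisfy $\|M\|\le2\kappa\Lambda_0$.

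Cut a round into windows of $\tau$ consecutive steps, the last of which may be shorter. The part of $e$ in one window is obtained by applying such a matrix to the part of $d$ in that window and the preceding one. Hence $\|e\|^2\le8\kappa^2\Lambda_0^2\|d\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:quad}}
Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:upper} and~\ref{lem:qdelay} hold. Put $C_4=C_3+9$, $c_0=1/(2C_4)$, $\rho=\Lambda_0/k$ and $N=kb$. Define the Moreau envelope and its gap,
\[
g_\rho(x)=\min_u\Big\{g(u)+\frac\rho2\|u-x\|^2\Big\},\qquad
Q(x)=g(x)-g_\rho(x)=\tfrac12x^\top H^2(H+\rho I)^{-1}x .
\]
Diagonalizing $H$ shows that
\begin{equation}\label{eq:Q}
\|\nabla g_\rho(x)\|^2\le2\rho Q(x)\le\|\nabla g(x)\|^2,\qquad
\nabla^2g_\rho\preceq\rho I,\qquad Q(x)\ge\frac{\nu}{\nu+\rho}\,g(x).
\end{equation}
For a fixed schedule, $d$ is linear in $x_0$. Thus $W(x_0):=\Lambda_0\|d\|^2$ is the square of a seminorm. We will show that $W$ is comparable to $Q$.

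\emph{Deterministic bounds on $\mathcal E$.} Abbreviate $W=W(x_0)$. We have
\[
g(x_{j+1})-g(x_j)=-\|d_j\|^2/\alpha+\ip{e_j}{d_j}+\tfrac12\|S_{i_j}^\top d_j\|_H^2,
\]
and the last term is at most $9\Lambda_0\|d_j\|^2$. Together with \eqref{eq:P1}, this gives, for all $j$,
\begin{equation}\label{eq:W}
\Delta\ge C_4W\ge9W,\qquad|g(x_j)-g(x_0)|\le3C_4W,\qquad\rho\|x_j-x_0\|^2\le9W .
\end{equation}
Taking $u=x_k$ in the definition of $g_\rho(x_0)$ gives $\Delta\le Q(x_0)+\frac92W$. Hence
\begin{equation}\label{eq:dominated}
W(x_0)\le Q(x_0)\qquad\text{for all }x_0 .
\end{equation}
Next, \eqref{eq:Q} and \eqref{eq:W} imply
\[
Q(x_j)\ge Q(x_0)-\big(3C_4+\tfrac92\big)W-\sqrt{18\,Q(x_0)W}.
\]
So there is an absolute $\varepsilon_0\in(0,1)$ with the following property. If $Q(x_0)=1$ and $W\le4\varepsilon_0^2$, then $Q(x_j)\ge1/2$ for all $j$, and hence $\|z_j\|^2\ge\rho$ for all $j$.

\emph{One starting point.} Fix a schedule and a point $x_0$ with $Q(x_0)=1$. Let $\hat z_j$ be the unit vector in the direction of $z_{r(j)}$, or a fixed unit vector if $z_{r(j)}=0$. It depends only on $S_{i_0},\dots,S_{i_{j-1}}$. Successive conditioning shows that $\chi=b\sum_j\|S_{i_j}\hat z_j\|^2$ is chi-squared with $N$ degrees of freedom. In particular, $\Prob(\chi\le s^2N)\le(\sqrt e\,s)^N$ for $s>0$.

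Let $0<\varepsilon\le\varepsilon_0$. If $\mathcal E$ holds and $W\le4\varepsilon^2$, then
\[
4\varepsilon^2\ge W\ge\Lambda_0\alpha^2\rho\,\chi/b=c_0^2\chi/N .
\]
Therefore $\Prob(\mathcal E\text{ and }W(x_0)\le4\varepsilon^2)\le(C\varepsilon)^N$.

\emph{All starting points and schedules.} The unit sphere of the norm $\sqrt Q$ has an $\varepsilon$-net with at most $(3/\varepsilon)^p$ points. There are at most $(mk)^k\le e^N$ schedules, and $N-p\ge\sigma N$. The probability that $\mathcal E$ holds and $W\le4\varepsilon^2$ for some net point and some schedule is at most
\[
e^N(3/\varepsilon)^p(C\varepsilon)^N\le(3eC\varepsilon^\sigma)^N .
\]
Take $\varepsilon=e^{-C_1/(2\sigma)}$. For a large absolute $C_1$, we have $\varepsilon\le\varepsilon_0$ and the last bound is at most $e^{-N}$.

On the rest of $\mathcal E$, for every schedule, $\sqrt W>2\varepsilon$ on the net. By \eqref{eq:dominated}, $\sqrt W\ge\varepsilon$ on the whole sphere. Thus, for all $x_0$,
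\[
\Delta\ge W(x_0)\ge\varepsilon^2Q(x_0)\ge\frac{e^{-C_1/\sigma}}{1+\rho/\nu}\,g(x_0).
\]
The total failure probability is at most $3e^{-b/4}+e^{-b}+e^{-N}\le5e^{-b/4}$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Let $E_i=I-S_i^\top M_iS_iH$ and $\Phi=E_k\cdots E_1$. Each $E_i$ is self-adjoint for the inner product defined by $H$. The reversed round is therefore the adjoint $\Phi^*$. If $w_0$ is a top eigenvector of $\Phi^*\Phi$, then $g(w_t)=\|\Phi\|_H^{2t}g(w_0)$. It suffices to prove that $\|\Phi\|_H\ge1-C_2\nu$.

We may assume that $\|\Phi\|_H=1-\delta$ with $\delta>0$, so that $I-\Phi$ is invertible. Its range lies in the sum of the ranges of $S_i^\top M_i$ for $i\le k$. Since $kb\le p$, it follows that $kb=p$ and that $S_{[k]}$ and $M_1,\dots,M_k$ are invertible. Thus $\R^p$ is the direct sum of the row spaces $U_1,\dots,U_k$ of $S_1,\dots,S_k$. Let $\Pi_1,\dots,\Pi_k$ be the associated oblique projections. They depend only on $S$. For a symmetric matrix $A$, define the skew-symmetric form
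\[
\Omega_A(x,y)=\sum_{i<j}\big[(\Pi_ix)^\top A\,\Pi_jy-(\Pi_iy)^\top A\,\Pi_jx\big].
\]

\subsection{Lemmas}
\begin{lemma}\label{lem:skew}
For all $x$ and $y$, we have $\delta\,|\Omega_H(x,y)|\le2\|x\|_H\|y\|_H$.
\end{lemma}
\begin{proof}
Write $x=\sum_jS_j^\top a_j$ and $y=\sum_jS_j^\top c_j$, and let $w=(I-\Phi)^{-1}x$. The forward round from $w$ has total displacement $-x$. Since the sum of the $U_j$ is direct, its $j$th step is $-S_j^\top a_j$. This means that
\[
S_jHw=M_j^{-1}a_j+\sum_{i<j}S_jH\,\Pi_ix .
\]
Multiplying by $c_j^\top$ and summing, we get
\[
y^\top H(I-\Phi)^{-1}x=\sum_jc_j^\top M_j^{-1}a_j+\sum_{i<j}(\Pi_ix)^\top H\,\Pi_jy .
\]
Subtract the same identity with $x$ and $y$ exchanged. The terms containing $M_j$ cancel by symmetry, leaving $\Omega_H(x,y)$. The claim follows from $\|(I-\Phi)^{-1}\|_H\le1/\delta$.
\end{proof}

\begin{lemma}\label{lem:area}
With probability at least $0.9$ over $u$, there are nonzero $x,y\perp u$ with $|\Omega_H(x,y)|\ge c\|x\|\|y\|$.
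\end{lemma}
\begin{proof}
Work in an orthonormal basis whose first $jb$ vectors span $U_1+\dots+U_j$, for every $j$. In this basis $\Pi_j$ is upper triangular, and its diagonal is the indicator of the $j$th block of $b$ coordinates. The coordinates $u_l$ are still independent standard Gaussians.

Divide the $k$ blocks into three consecutive groups, each with at least $\lfloor k/3\rfloor\ge k/5$ blocks. Write $u=u^{(1)}+u^{(2)}+u^{(3)}$ accordingly, and let $h_a=\|u^{(a)}\|^2$. Define
\[
x=h_2u^{(1)}-h_1u^{(2)},\qquad y=h_3u^{(2)}-h_2u^{(3)} .
\]
Both are orthogonal to $u$ and have norm at most $\|u\|^3$. In coordinates, $x_l=\lambda_lu_l$ and $y_l=\mu_lu_l$. On the three groups, $\lambda$ takes the values $(h_2,-h_1,0)$ and $\mu$ takes the values $(0,h_3,-h_2)$. Consider
\[
P(u):=\|u\|^2\,\Omega_H(x,y)=\nu\|u\|^2\,\Omega_I(x,y)+\Omega_{uu^\top}(x,y),
\]
which is a polynomial of degree at most $8$.

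Condition on the absolute values of the $u_l$, which fixes $\lambda$ and $\mu$, and average over the signs. The matrix of the form $\Omega_I$ has zero diagonal, so the first term averages to zero. For the second, write
\[
u^\top\Pi_ix=\sum_{l\in\text{block }i}\lambda_lu_l^2+\sum_{l<l'}(\Pi_i)_{ll'}\lambda_{l'}u_lu_{l'},
\]
and similarly for $y$. The average of $(u^\top\Pi_ix)(u^\top\Pi_jy)$ is the product of the two diagonal sums, plus
\[
\sum_{l<l'}(\Pi_i)_{ll'}(\Pi_j)_{ll'}\lambda_{l'}\mu_{l'}u_l^2u_{l'}^2 .
\]
This extra term is symmetric in $\lambda$ and $\mu$, so it cancels in $\Omega_{uu^\top}$. The diagonal products cancel for blocks $i,j$ in the same group. The pairs of groups $(1,2)$, $(1,3)$ and $(2,3)$ contribute $h_1h_2^2h_3$, $-h_1h_2^2h_3$ and $h_1h_2^2h_3$. Consequently
\[
\E P=\E[h_1h_2^2h_3]\ge(p/5)^4 .
\]

The inequality of \citet{Carbery01} states that a nonzero Gaussian polynomial of degree at most $8$ satisfies $\Prob(|P|\le\varepsilon(\E P^2)^{1/2})\le C\varepsilon^{1/8}$. So $|P(u)|\ge cp^4$ with probability at least $0.95$. By Markov's inequality, $\|u\|^2\le20p$ with probability at least $0.95$. When both hold,
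\[
\frac{|\Omega_H(x,y)|}{\|x\|\|y\|}\ge\frac{|P(u)|}{\|u\|^8}\ge\frac{c}{20^4}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
The event in Lemma~\ref{lem:area} does not depend on the matrices $M_i$. On this event, take the vectors $x$ and $y$ that the lemma provides. They are orthogonal to $u$, so $\|x\|_H\|y\|_H=\nu\|x\|\|y\|$. Lemma~\ref{lem:skew} now gives $\delta\le2\nu/c$, as required.\qed

\end{document}
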